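# Runge–Kutta simulation of the underdamped Langevin diffusion to every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster simulated the underdamped Langevin diffusion to third order using only force evaluations and three Gaussian vectors per step. We show that force evaluations and Gaussian vectors suffice for every order. For each $k$, we construct an explicit Runge–Kutta–Nyström method with $1+\lceil k/3\rceil$ Gaussian vectors per step, whose tableau depends on neither the potential nor the dimension.

Suppose the potential is smooth and bounded below, with polynomially growing derivatives. On a bounded time interval, the method can then be coupled to the diffusion so that the two agree at every grid point, except with probability $O(h^k)$. If the force is also Lipschitz, there is a coupling with root mean square error $O(h^k)$. If it is moreover dissipative, the stationary distribution has total variation error $O(h^k)$. The error constants may depend on the dimension, and the number of stages grows rapidly with $k$.

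It is essential that the force is a gradient: no method of this form has weak order 28 for all smooth forces in all dimensions.

## 1. Introduction

Consider a particle in $\mathbb R^d$ whose position and velocity $X=(Q,P)$ satisfy

$$dQ_t=P_t\,dt,\qquad dP_t=f(Q_t)\,dt-\nu P_t\,dt+\sigma\,dW_t. \tag{1}$$

Here $f=-\nabla U$ is the force of a potential $U$, the friction is $\nu>0$, and $\sigma=\sqrt{2\nu/\beta}$ for an inverse temperature $\beta$. When $U$ is confining, this underdamped Langevin diffusion has the stationary law

$$\pi(dq,dp)\propto \exp\big(-\beta\,(U(q)+\tfrac12|p|^2)\big)\,dq\,dp .$$

Foster [1] approximated (1) to third order by driving it with a Gaussian piecewise linear path, and proposed solving the resulting ODE with a Runge–Kutta–Nyström (RKN) method. This led to the shifted ODE method [2] and to QUICSORT [3], which has third order Wasserstein bounds for sufficiently smooth, strongly convex potentials. The schemes need no derivatives of $f$ and no non-Gaussian integrals, and one tableau serves in every dimension. We ask how accurate such a scheme can be.

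**Definition (Gaussian RKN method).** One step of size $h$ from $(q,p)$ draws independent vectors $\xi_1,\dots,\xi_n\sim N(0,I_d)$ and computes

$$\begin{aligned}
Y_i&=q+c_ihp+h^2\sum_{j<i}a_{ij}f(Y_j)+\sigma h^{3/2}\sum_l\gamma_{il}\xi_l,\qquad 1\le i\le s,\\
\widehat Q&=q+\bar c\,hp+h^2\sum_i\bar b_if(Y_i)+\sigma h^{3/2}\sum_l\bar\gamma_l\xi_l,\\
\widehat P&=\tilde c\,p+h\sum_i\tilde b_if(Y_i)+\sigma h^{1/2}\sum_l\tilde\gamma_l\xi_l .
\end{aligned}\tag{2}$$

The integers $s,n$ are fixed, and the coefficients are continuous functions of $\nu h\in[0,1]$ alone.

We write $\widehat X_j$ for the state after $j$ steps. A scheme has *weak order $k$* for a given force if $\mathbb E\varphi(\widehat X_1)-\mathbb E\varphi(X_h)=O(h^{k+1})$ for every common initial value and every $\varphi\in C_c^\infty$. The Hellinger distance is $d_H(\mu,\mu')=\|\sqrt{d\mu}-\sqrt{d\mu'}\|_{L^2}$. It is related to the total variation norm by $d_H^2\le\|\mu-\mu'\|\le 2d_H$.

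**Theorem 1 (Methods of every order).** *For each integer $k\ge1$ there is a Gaussian RKN method with $n=1+\lceil k/3\rceil$ and the following properties.*

*Let $d\ge1$, and let $U$ be smooth and bounded below, with each derivative growing at most polynomially. Fix $T>0$ and a common initial value $x$. There are $C,h_0>0$, depending on $k,d,U,\nu,\beta,T,x$, such that for $h\le h_0$ and $Nh\le T$:*

1. *The laws of $(\widehat X_j)_{j\le N}$ and $(X_{jh})_{j\le N}$ are within Hellinger distance $Ch^k$. In particular, there is a coupling with*
$$\mathbb P\big(\widehat X_j=X_{jh}\text{ for all }j\le N\big)\ge1-Ch^k .$$

2. *If $\nabla U$ is Lipschitz, the method has weak order $k$, and there is a coupling with*
$$\Big\|\max_{j\le N}|\widehat X_j-X_{jh}|\Big\|_{L^2(\mathbb P)}\le Ch^k .$$

3. *If $\nabla U$ is Lipschitz and $q\cdot\nabla U(q)\ge a|q|^2-b$ for some $a,b>0$, the method has a unique stationary law $\pi_h$. For every measurable $\varphi$ with $|\varphi|\le1+|\cdot|^2$,*
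$$\sup_{j\ge0}\big|\mathbb E\varphi(\widehat X_j)-\mathbb E\varphi(X_{jh})\big|+|\pi_h(\varphi)-\pi(\varphi)|\le Ch^k .$$

4. *If $m_0I\preceq\nabla^2U\preceq m_1I$ with $0<m_0\le m_1<\nu^2$, then $W_2(\pi_h,\pi)\le Ch^k$, and there is a coupling with $\sup_{j\ge0}\|\widehat X_j-X_{jh}\|_{L^2(\mathbb P)}\le Ch^k$.*

Thus two Gaussian vectors per step give order three, and three give order six. The Brownian motion in these couplings is constructed in the proof. Unlike in [1], the $\xi_l$ are not prescribed integrals of it. This makes no difference to the law of the simulated trajectory.

The next result shows that Theorem 1 is false for general forces, and that it cannot be reached by refining the path in [1].

**Theorem 2 (Two order barriers).** *Fix $\nu,\sigma>0$.*

1. *No Gaussian RKN method has weak order 28 for all $d$ and all force fields $f\in C_c^\infty(\mathbb R^d;\mathbb R^d)$.*

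2. *Let $\widehat W$ be a centred Gaussian path on $[0,1]$ that starts at $0$ and is piecewise linear with finitely many fixed knots. The ODE obtained by driving (1) with $\sqrt h\,\widehat W_{t/h}$ does not have weak order 7 for all $U\in C_c^\infty(\mathbb R)$.*

Runge–Kutta methods with Gaussian stages go back to Helfand and Greenside (see [4]). Weak order three is available for general additive noise [5], and a fourth order Langevin integrator was proposed in [6]. To our knowledge, methods of the form (2) were not known to exist at every order.

Other routes to high order use different ingredients or give a different output. Taylor schemes [7] differentiate $f$, and cubature on Wiener space [8] uses non-Gaussian paths. Extrapolation [9] improves averages without producing trajectories, and exact algorithms [10] use rejection steps. The splittings in [11] reach any order for the stationary law, but not for the dynamics. The closest result to ours is due to Davie [12], who used couplings to obtain any order for nondegenerate SDEs, with schemes that involve derivatives of the coefficients.

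The proof of Theorem 1 has three steps.

1. Expand the cumulants of one exact step in connected diagrams.
2. Using the symmetry of the derivatives of $U$, cut each diagram into a tree that can be computed from values of $f$.
3. Show that matching cumulants makes the transition laws close, and sum the errors over the grid.

Encoding Gaussian averages as extra edges on trees comes from the exotic B-series of Laurent and Vilmart [13], who also exploit gradient structure in order conditions for stationary laws. The successive correction of cumulants is in the spirit of the Cornish–Fisher expansion. The third step follows Davie's idea, combined with a smoothing argument of the kind used in [14].

## 2. Diagram expansion of the underdamped Langevin diffusion

Fix $x=(q,p)$ and $h\le\min(1,1/\nu)$. Set $\varepsilon=\sqrt h$ and $\lambda=\nu h$, and rescale one step by

$$z_t=\frac{Q_{ht}-q}{\sigma\varepsilon^3},\qquad v=\frac{p}{\sigma\varepsilon},\qquad F(z)=\frac\varepsilon\sigma f(q+\sigma\varepsilon^3z),\qquad B_t=\frac{W_{ht}}{\varepsilon}.$$

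With $g(t)=\int_0^te^{-\lambda u}du$, variation of constants gives

$$z_t=g(t)v+I_t+\int_0^tg(t-u)F(z_u)\,du,\qquad I_t=\int_0^tg(t-u)\,dB_u . \tag{3}$$

The functions $g(1-\cdot)$ and $g'(1-\cdot)$ are linearly independent. By Gram–Schmidt, we can write $(g(1-\cdot),g'(1-\cdot))^{\mathsf T}=L\,(w_1,w_2)^{\mathsf T}$, where $w_1,w_2$ are orthonormal in $L^2[0,1]$ and $L$ is an invertible $2\times2$ matrix. These objects depend continuously on $\lambda\in[0,1]$. Then $X_h=\Psi(Z)$, where

$$Z^\alpha=G^\alpha+\int_0^1w_\alpha(t)F(z_t)\,dt,\qquad G^\alpha=\int_0^1w_\alpha\,dB\qquad(\alpha=1,2), \tag{4}$$

$$\Psi(Z)=\begin{pmatrix}q+hg(1)p\\ g'(1)p\end{pmatrix}+\sigma\begin{pmatrix}\varepsilon^3&0\\0&\varepsilon\end{pmatrix}L\begin{pmatrix}Z^1\\Z^2\end{pmatrix}.$$

The vector $G=(G^1,G^2)$ is standard Gaussian in $\mathbb R^{2d}$, and the affine bijection $\Psi$ has Lipschitz constant $O(\varepsilon)$.

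Our methods will have the form $\widehat X_1=\Psi(\widehat Z)$, with

$$\hat z_i=c_iv+\sum_l\gamma_{il}\xi_l+\sum_{j<i}a_{ij}F(\hat z_j),\qquad \widehat Z^\alpha=\xi_\alpha+\sum_ib_i^\alpha F(\hat z_i). \tag{5}$$

This is an instance of (2), with $Y_i=q+\sigma\varepsilon^3\hat z_i$. For the method, $G$ will mean $(\xi_1,\xi_2)$.

From now on we treat $\lambda\in[0,1]$ as a parameter independent of $\varepsilon$. A coefficient is *universal* if it is a continuous function of $\lambda$ alone.

Let $F^{(j)}$ be the $j$th derivative of $F$ at $0$. It is proportional to $\varepsilon^{3j+1}$, and $v$ is proportional to $\varepsilon^{-1}$. A *tree* is defined recursively as a vector

$$\tau=F^{(j)}[u_1,\dots,u_j],\qquad j\ge0,$$

in which each $u_i$ is $v$, a noise leaf ($I_t$ or $\xi_l$), or a tree. Its *weight* is the power of $\varepsilon$ that it carries. A vertex with $j$ arguments, together with its $v$-leaves, contributes at least $2j+1$. So each weight allows only finitely many shapes.

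Repeated substitution in (3) and (4) gives the Taylor series in $\varepsilon$,

$$Z\sim G+\sum_{m\ge1}A_m . \tag{6}$$

Each $A_m^\alpha$ is a finite sum of time integrals of trees of weight $m$, against bounded universal kernels. Likewise, (5) has Taylor terms $\widehat A_m$, which are finite combinations of trees with leaves $v,\xi_1,\dots,\xi_n$.

In both cases, the cross-covariance of two noise leaves is a universal multiple of the identity. The cross-covariance of a noise leaf $u$ with $G^\alpha$ also has this form, say $\kappa_\alpha(u)I_d$. For $\theta=(\theta^1,\theta^2)\in\mathbb R^{2d}$, let a superscript $\theta$ mean that each noise leaf $u$ is replaced by $u+\sum_\alpha\kappa_\alpha(u)\theta^\alpha$. A Gaussian change of mean gives

$$\mathbb E[e^{\theta\cdot G}\Phi]=e^{|\theta|^2/2}\,\mathbb E[\Phi^\theta] \tag{7}$$

for polynomial functionals $\Phi$ of the leaves. The formal cumulant generating function of (6) is therefore $\frac12|\theta|^2+\sum_mK_m(\theta)$, where

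$$K_m(\theta)=\sum_{r\ge1}\frac1{r!}\sum_{m_1+\dots+m_r=m}\operatorname{cum}\big(\theta\cdot A_{m_1}^\theta,\dots,\theta\cdot A_{m_r}^\theta\big). \tag{8}$$

We define $\widehat K_m$ from the $\widehat A_m$ in the same way.

Since $f$ is a gradient, $F=\nabla V$ for a scalar function $V$. Hence $F^{(j)}$ is the fully symmetric tensor $V^{(j+1)}(0)$.

**Definition (Diagram).** A diagram $\Gamma$ is a finite connected multigraph, with loops allowed, together with legs attached to its vertices. Each leg is labelled $v$, $\theta^1$ or $\theta^2$, and at least one has a $\theta$ label. The value $\Gamma(\theta)$ is obtained by placing $V^{(j)}(0)$ at each vertex of degree $j$, contracting indices along the edges, and inserting the labels at the legs. In the degree, legs count once and loops count twice.

Suppose that $\Gamma$ has $r$ vertices, $a$ legs labelled $v$ and $b\ge1$ legs with $\theta$ labels. Let $\ell$ be the number of edges outside a spanning tree. The degrees sum to $2(r-1+\ell)+a+b$, and a vertex of degree $j$ carries $\varepsilon^{3j-2}$. So

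$$\operatorname{weight}(\Gamma)=6\ell+4r+2a+3b-6\ \ge\ 6\ell+1 . \tag{9}$$

In particular, there are finitely many diagrams of each weight.

**Theorem 3 (Cumulants as connected diagrams).** *The polynomial $K_m$ is a universal linear combination of diagrams of weight $m$. The same holds for $\widehat K_m$ whenever each $\widehat A_j$, $j\le m$, is a universal combination of trees of weight $j$.*

**Proof.** Expand (8) multilinearly. Each argument becomes a tree whose root is contracted with some $\theta^\alpha$, and whose leaves are $v$, $\theta^1$, $\theta^2$ or centred Gaussian vectors.

The joint cumulant of $r$ products of centred jointly Gaussian variables is the sum over those Wick pairings that connect all $r$ products. This is the Leonov–Shiryaev formula (see [15]). Each pair joins two noise leaves into an edge and contributes a universal factor. The resulting graph is connected and has a $\theta$-leg. Its vertices and $v$-legs are those of the original trees, so its weight is $m$.

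Every summed index belongs to a vertex, so no factor of $d$ appears. Integrating the scalar factors over the time variables gives universal coefficients. $\square$

## 3. Construction of the Runge–Kutta–Nyström methods

Fix $k$ and let $n=1+\lceil k/3\rceil$. By (9), a diagram of weight at most $2k$ has

$$\ell\le\Big\lfloor\frac{2k-1}{6}\Big\rfloor=n-2 . \tag{10}$$

The next theorem is the main step. It shows that the term with $r=1$ in (8), which is linear in $\widehat A_m$, can produce any diagram with either sign.

**Theorem 4 (Every diagram is generated by trees).** *Let $\Gamma$ be a diagram of weight $m\le2k$. There is a pair $R_\Gamma=(R_\Gamma^1,R_\Gamma^2)$ of linear combinations of trees of weight $m$, with leaves among $v,\xi_1,\dots,\xi_n$, such that*

$$\mathbb E\big[\theta\cdot R_\Gamma^\theta\big]=\Gamma(\theta).$$

*The coefficients depend only on $\Gamma$.*

**Proof.** We use induction on the number $b$ of $\theta$-legs. Choose one such leg, with label $\theta^\alpha$, and choose a spanning tree. Then make three changes.

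- Make the chosen leg the root.
- Replace the label $\theta^{\alpha'}$ on every other $\theta$-leg by $\xi_{\alpha'}$.
- Cut the $i$th edge outside the spanning tree, and attach $\xi_{2+i}$ to both of its ends. There are enough vectors by (10).

The tensors at the vertices are symmetric, so at each vertex we may take the index pointing towards the root as the output index of $F^{(j)}$. We obtain a tree $\tau$ of weight $m$.

The shift replaces $\xi_1,\xi_2$ by $\xi_1+\theta^1,\xi_2+\theta^2$ and leaves the other vectors unchanged. Each $\xi_{2+i}$ that is used occurs exactly twice, so averaging over it restores the edge that was cut. Averaging over $\xi_1,\xi_2$ by Wick's formula then gives

$$\mathbb E[\theta^\alpha\cdot\tau^\theta]=\Gamma(\theta)+\sum_{\Gamma'}\Gamma'(\theta).$$

The sum runs over all ways of joining one or more disjoint pairs of non-root $\theta$-legs with equal labels. Each $\Gamma'$ is a diagram of weight $m$ that keeps the root leg and has fewer than $b$ legs with $\theta$ labels. When $b\le2$, the sum is empty.

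Now place $\tau$ in component $\alpha$, put zero in the other component, and subtract $\sum_{\Gamma'}R_{\Gamma'}$. This defines $R_\Gamma$. $\square$

For example, the variance of $\theta^1\cdot\int F'[I_t]\,dt$ involves the diagram $|F'^{\mathsf T}\theta^1|^2$. Since $F'$ is symmetric, this diagram is generated by the tree $F'[F'[\xi_1]]$. Similarly, the variance of the non-Gaussian integral $\theta^1\cdot\int F''[I_t,I_t]\,dt$ involves $\sum_{i,j}(\theta^1\cdot\nabla\partial_i\partial_jV(0))^2$, which is generated by $F''[\xi_3,F''[\xi_3,\xi_1]]$.

We next compute trees from values of the force. This is a version of Butcher's theorem that the elementary weights of explicit Runge–Kutta methods can be prescribed freely [16].

**Theorem 5 (Trees from force evaluations).** *Let $\tau$ be a tree of weight at most $M$, with leaves among $v,\xi_1,\dots,\xi_n$. There are finitely many stages $\hat z_i$ as in (5), and numbers $b_i$, such that*

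$$\sum_ib_iF(\hat z_i)=\tau+O(\varepsilon^{M+1})$$

*as $\varepsilon\to0$ with $x$ and $\xi$ fixed. All the coefficients depend only on $M$ and on the shape and leaf labels of $\tau$.*

**Proof.** The tree $F(0)$ needs one stage. Now let $\tau=F^{(j)}[u_1,\dots,u_j]$ with $1\le j\le M$. If $u_i$ is a leaf, set $\tilde u_i=u_i$. Otherwise, induction on the number of vertices gives a combination of force evaluations $\tilde u_i=u_i+O(\varepsilon^{M+1})$. In either case, $\tilde u_i=O(\varepsilon^{-1})$.

Solve the Vandermonde system $\sum_{t=0}^Me_t\,t^r=\mathbf 1_{r=1}$ for $0\le r\le M$, and form

$$\sum_{t_1,\dots,t_j=0}^Me_{t_1}\cdots e_{t_j}\,F(t_1\tilde u_1+\dots+t_j\tilde u_j).$$

Each argument is an admissible explicit stage. Expand $F$ to degree $M$, with remainder $O(\varepsilon^{2M+3})$. The weights extract the coefficient of $t_1\cdots t_j$, which is

$$F^{(j)}[\tilde u_1,\dots,\tilde u_j]=\tau+O(\varepsilon^{M+1}).\qquad\square$$

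**Theorem 6 (Matching the cumulants).** *There is a method (5) with $n=1+\lceil k/3\rceil$ and universal coefficients such that $\widehat K_m=K_m$ for all $m\le2k$, in every dimension and for every smooth potential.*

**Proof.** We choose $\widehat A_1,\dots,\widehat A_{2k}$ in turn. By (8),

$$\widehat K_m=\mathbb E\big[\theta\cdot\widehat A_m^\theta\big]+\widehat K_m^0,$$

where $\widehat K_m^0$ depends only on $\widehat A_1,\dots,\widehat A_{m-1}$. Theorem 3 gives $K_m-\widehat K_m^0=\sum_\Gamma c_\Gamma(\lambda)\Gamma$, a universal combination of diagrams of weight $m$. Set

$$\widehat A_m=\sum_\Gamma c_\Gamma(\lambda)R_\Gamma .$$

By Theorem 4, $\widehat K_m=K_m$, and the earlier cumulant terms are unaffected.

Only finitely many trees are used. Apply Theorem 5 to each of them with $M=2k$, list all the resulting stages together, and combine their weights. This gives a method (5) whose first $2k$ Taylor terms are the chosen ones. $\square$

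This is the method of Theorem 1. Its stages do not depend on $\lambda$, and its output weights are given by a finite recursion.

## 4. Approximation of the underdamped Langevin diffusion

Let $U$ satisfy the standing assumptions of Theorem 1. We write $a\lesssim b$ if $a\le C(1+|x|)^rb$ for some $C,r$ that do not depend on $x$, $\varepsilon$ or $\lambda$. Let $\phi$ be the standard Gaussian measure on $\mathbb R^{2d}$.

The map $H\mapsto\mathbb EH(G+\cdot)$ is a bijection on polynomials. Let $H_m$ be the polynomial for which $\mathbb EH_m(G+\theta)$ is the term of weight $m$ in $\exp\big(\sum_jK_j(\theta)\big)$. Then $H_m$ is determined by $K_1,\dots,K_m$, its coefficients are $\lesssim\varepsilon^m$, and $\int H_m\,d\phi=0$. Define $\widehat H_m$ from the $\widehat K_j$ in the same way.

**Theorem 7 (Edgeworth expansion in total variation).** *For every $M\ge1$,*

$$\Big\|\operatorname{Law}(Z)-\Big(1+\sum_{m=1}^MH_m\Big)\phi\Big\|\lesssim\varepsilon^M .$$

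*The same estimate holds for $\widehat Z$ with the polynomials $\widehat H_m$.*

**Proof.** We give the argument for $Z$. For $\widehat Z$, replace the integral equation by the finite recursion (5), and condition on $\xi_3,\dots,\xi_n$ in Step 3.

The left-hand side is $\lesssim1$. We may therefore assume that $\varepsilon(1+|x|)^{r_0}\le c_0$, for a large fixed $r_0$ and a small fixed $c_0$.

*Step 1: localization.* Multiply $f$ by a fixed smooth cutoff function, translated so that it equals one on the unit ball around $q$. The new force and each of its derivatives are $\lesssim1$ uniformly in space, and its Taylor coefficients at $q$ are unchanged.

By (3) and Gaussian tail bounds, the modified position leaves this ball during the step with probability $O(\varepsilon^j)$ for every $j$. If it stays in the ball, it equals the original position. So it suffices to treat the modified force.

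*Step 2: smooth test functions.* The process $y=\varepsilon^3z$ solves

$$y_t=\frac{\varepsilon^2}{\sigma}g(t)p+\varepsilon^3I_t+\frac{\varepsilon^4}{\sigma}\int_0^tg(t-u)f(q+\sigma y_u)\,du . \tag{11}$$

By our smallness assumption, the right-hand side is a contraction in the supremum norm, with constant at most $\frac12$. Repeated differentiation gives $|\partial_\varepsilon^jZ|\lesssim(1+\sup_t|I_t|)^j$ for $j\ge1$. Hence the Taylor expansion of $\mathbb E\varphi(Z)$ to degree $M$ in $\varepsilon$ has remainder $\lesssim\|\varphi\|_{C^{M+1}}\varepsilon^{M+1}$.

The term of weight $m$ in this expansion is a finite sum of expectations. Each contains a derivative of $\varphi$ at $G$, multiplied by a polynomial in $A_1,\dots,A_m$. Given $G$, the conditional mean of the latter factor is a polynomial in $G$. Gaussian integration by parts therefore puts the term in the form $\mathbb E[\varphi(G)H(G)]$, with a polynomial $H$ that does not depend on $\varphi$. The same integration by parts is valid for $\varphi(z)=e^{\theta\cdot z}$, and then (7) shows that $H=H_m$.

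Thus the signed measure $u=\operatorname{Law}(Z)-(1+\sum_{m\le M}H_m)\phi$ satisfies

$$\Big|\int\varphi\,du\Big|\lesssim\|\varphi\|_{C^{M+1}}\,\varepsilon^{M+1}. \tag{12}$$

*Step 3: regularity.* Write $I_t=\sum_\alpha\kappa_\alpha(I_t)G^\alpha+I_t^\perp$, where $I^\perp$ is independent of $G$, and condition on $I^\perp$. Differentiating (11) shows that every $G$-derivative of $Z-G$ of positive order is $\lesssim\varepsilon^4$, uniformly in $G$ and $I^\perp$. By the smallness assumption, the first derivative has norm at most $\frac12$.

So $G\mapsto Z$ is a diffeomorphism, and all derivatives of its inverse are $\lesssim1$. By the change of variables formula, each derivative of the conditional density of $Z$ has $L^1$ norm $\lesssim1$. Averaging over $I^\perp$ gives $\|u\|_{W^{j,1}}\lesssim1$ for every $j$.

*Step 4: interpolation.* Let $j=M(M+1)$. Choose $\rho\in C_c^\infty(\mathbb R^{2d})$ with integral one and vanishing moments of orders $1,\dots,j-1$, and set $\rho_\delta=\delta^{-2d}\rho(\cdot/\delta)$. Step 3 and Taylor's formula give

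$$\|u-u*\rho_\delta\|_{L^1}\lesssim\delta^j .$$

For $\delta\le1$, duality and (12) give $\|u*\rho_\delta\|_{L^1}\lesssim(\varepsilon/\delta)^{M+1}$. With $\delta=\varepsilon^{1/(M+1)}$, both bounds equal $\varepsilon^M$. $\square$

Let $\mathsf P_h$ and $\widehat{\mathsf P}_h$ be the transition kernels of the diffusion and of the method in Theorem 6.

**Theorem 8 (Local error estimates).** *We have*

$$d_H\big(\mathsf P_h(x,\cdot),\widehat{\mathsf P}_h(x,\cdot)\big)\lesssim h^{k+1/2}.$$

*If $f$ is Lipschitz, we also have*

$$W_2\big(\mathsf P_h(x,\cdot),\widehat{\mathsf P}_h(x,\cdot)\big)\lesssim h^{k+1}.$$

**Proof.** Take $M=4(2k+1)$, and put $S=\sum_{m\le M}H_m$ and $\widehat S=\sum_{m\le M}\widehat H_m$. Theorem 6 gives $\|S-\widehat S\|_{L^2(\phi)}\lesssim\varepsilon^{2k+1}$.

Both polynomials are $\lesssim\varepsilon$ in every $L^j(\phi)$ with $j<\infty$. So the complement of $\Omega=\{|S|\le\frac18,\ |\widehat S|\le\frac18\}$ has $\phi$-measure $\lesssim\varepsilon^j$ for every $j$. Define

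$$S_*=S\mathbf 1_\Omega-\int_\Omega S\,d\phi,\qquad \mu=(1+S_*)\phi,$$

and define $\widehat S_*$ and $\hat\mu$ similarly. Then $|S_*|,|\widehat S_*|\le\frac14$, and $\mu,\hat\mu$ are probability measures. Setting $D=\widehat S_*-S_*$ and using Theorem 7, we have

$$\|\operatorname{Law}(Z)-\mu\|+\|\operatorname{Law}(\widehat Z)-\hat\mu\|\lesssim\varepsilon^M,\qquad \|D\|_{L^2(\phi)}\lesssim\varepsilon^{2k+1}. \tag{13}$$

Since $d_H(\mu,\hat\mu)\le\|D\|_{L^2(\phi)}$ and $\Psi$ preserves Hellinger distances, the first claim follows from the triangle inequality.

For the second claim, write

$$\mu=\tfrac12\phi+(\tfrac12+S_*)\phi,\qquad \hat\mu=\tfrac12(1+2D)\phi+(\tfrac12+S_*)\phi .$$

All four terms are nonnegative measures, and the common part need not be moved. Talagrand's inequality [17] states that $W_2^2(\mu',\phi)\le2\operatorname{KL}(\mu'|\phi)$ for any probability measure $\mu'$. Bounding relative entropy by the $\chi^2$ divergence gives

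$$W_2^2(\mu,\hat\mu)\le\tfrac12W_2^2\big(\phi,(1+2D)\phi\big)\le4\|D\|_{L^2(\phi)}^2 .$$

When $f$ is Lipschitz, $Z$ and $\widehat Z$ have fourth moments $\lesssim1$. A maximal coupling, the Cauchy–Schwarz inequality and (13) then give $W_2(\operatorname{Law}(Z),\mu)\lesssim\varepsilon^{M/4}$, and likewise for $\widehat Z$. Hence the laws of $Z$ and $\widehat Z$ are at $W_2$ distance $\lesssim\varepsilon^{2k+1}$. Applying $\Psi$ gains one more factor of $\varepsilon$. $\square$

We can now sum these errors over the grid.

**Proof of Theorem 1.** *Part 1.* Let $\mathcal H=1+U-\inf U+\frac12|p|^2$. The generator of (1) maps $\mathcal H^r$ to a function bounded above by $C_r\mathcal H^r$. Since $Q$ is the integral of $P$, the diffusion does not explode, and its moments of every order are $\lesssim1$ on $[0,T]$.

Let $\Lambda(y,\cdot)$ be the density of the absolutely continuous part of $\widehat{\mathsf P}_h(y,\cdot)$ with respect to $\mathsf P_h(y,\cdot)$. Along the exact trajectory, set

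$$\Pi_j=\prod_{i<j}\Lambda(X_{ih},X_{(i+1)h})^{1/2},\qquad \eta_j=\tfrac12d_H^2\big(\mathsf P_h(X_{jh},\cdot),\widehat{\mathsf P}_h(X_{jh},\cdot)\big).$$

Then $\mathbb E\Pi_j^2\le1$ and $\mathbb E\Pi_{j+1}=\mathbb E[\Pi_j(1-\eta_j)]$. By Theorem 8, the squared Hellinger distance between the two trajectory laws is

$$2(1-\mathbb E\Pi_N)=2\sum_{j<N}\mathbb E[\Pi_j\eta_j]\le2\sum_{j<N}\|\eta_j\|_{L^2(\mathbb P)}\lesssim Nh^{2k+1}\le Th^{2k}. \tag{14}$$

A maximal coupling of the two laws completes part 1.

*Moments of the method.* From now on $f$ is Lipschitz. The condition $\widehat K_1=K_1$ gives $\sum_ib_i^\alpha=\int_0^1w_\alpha$. Also, $|Y_i-q|\le C(h(1+|x|)+h^{3/2}|\xi|)$. It follows that

$$\widehat X_1=x+h\,\mathsf b(x)+(0,\sigma\sqrt h\,\zeta)+O\big(h^2(1+|x|)+h^{3/2}|\xi|\big),$$

where $\mathsf b(x)=(p,f(q)-\nu p)$ and $\zeta$ is a standard Gaussian vector.

Let $\mathcal E\asymp1+|x|^2$ be smooth with bounded Hessian. For each integer $r\ge1$, Taylor's formula yields

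$$\mathbb E\,\mathcal E(\widehat X_1)^r\le\mathcal E^r+rh\,\mathcal E^{r-1}\nabla\mathcal E\cdot\mathsf b+C_r\big(h^{3/2}\mathcal E^r+h\,\mathcal E^{r-1}\big), \tag{15}$$

with the right-hand side evaluated at $x$. Taking $\mathcal E=1+|x|^2$ shows that all moments of the method are $\lesssim1$ on bounded time intervals.

Under the assumptions of part 3, $U$ grows quadratically. For small $\delta>0$ and large $C_0$, the function $\mathcal E=\mathcal H+\delta\,q\cdot p+C_0$ is admissible in (15) and satisfies $\nabla\mathcal E\cdot\mathsf b\le C-c\,\mathcal E$. For each fixed $r$ and all small $h$, we obtain

$$\widehat{\mathsf P}_h\mathcal E^r\le(1-c_rh)\,\mathcal E^r+C_rh . \tag{16}$$

The corresponding moments are then bounded uniformly in time and in $h$.

*Part 2.* The weak order is immediate from the $W_2$ estimate in Theorem 8.

Let $\Phi_j$ be the solution map of (1) over $[jh,(j+1)h]$. Given the past, draw $\widehat X_{j+1}$ and the Brownian increments on this interval with their correct marginal laws, so that $\widehat X_{j+1}$ and $\Phi_j(\widehat X_j)$ are optimally coupled. This is possible by the gluing lemma and measurable selection of optimal couplings (see [18]). Each Brownian segment is independent of the past, so the segments form a Brownian motion.

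The defects $\Delta_j=\widehat X_{j+1}-\Phi_j(\widehat X_j)$ satisfy $\|\Delta_j\|_{L^2}\lesssim h^{k+1}$ for $j<N$. Since the noise is additive, $\Phi_j$ is almost surely $e^{Ch}$-Lipschitz. Therefore

$$\max_{j\le N}|\widehat X_j-X_{jh}|\le e^{CT}\sum_{j<N}|\Delta_j|,$$

which proves part 2.

*Part 3.* By (16) and the Krylov–Bogoliubov theorem, a stationary law $\pi_h$ exists with $\pi_h(\mathcal E^r)\le C_r/c_r$. For small $h$, the map $(\xi_1,\xi_2)\mapsto\widehat Z$ is a diffeomorphism, since its derivative is $I+O(h^2)$ uniformly. So the transition density is positive, and $\pi_h$ is unique.

The assumptions of part 3 imply the hypotheses of [19, Theorem 3.2]. That theorem gives

$$|\mathsf P_t\varphi(y)-\pi(\varphi)|\le Ce^{-ct}(1+|y|^2)\qquad\text{whenever }|\varphi|\le1+|\cdot|^2. \tag{17}$$

We also use the following consequence of the Cauchy–Schwarz inequality:

$$|\mu(\psi)-\mu'(\psi)|\le d_H(\mu,\mu')\big(\|\psi\|_{L^2(\mu)}+\|\psi\|_{L^2(\mu')}\big).$$

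Take $\psi=\mathsf P_t\varphi-\pi(\varphi)$. By (14) and (17), for $ih\le2$ we have

$$\big|(\widehat{\mathsf P}_h^{\,i}-\mathsf P_{ih})\mathsf P_t\varphi(x)\big|\lesssim e^{-ct}h^k .$$

Split $j$ steps into blocks of $\lceil1/h\rceil$ steps, allowing the first block to be shorter. Telescope $\widehat{\mathsf P}_h^{\,j}-\mathsf P_{jh}$ over these blocks. The polynomial factor in the last estimate is controlled by (16), and the factors $e^{-ct}$ form a geometric series. Hence

$$\sup_j|\widehat{\mathsf P}_h^{\,j}\varphi(x)-\mathsf P_{jh}\varphi(x)|\lesssim h^k .$$

Integrating against $\pi_h$ and letting $j\to\infty$ gives the stationary estimate.

*Part 4.* These assumptions imply those of part 3. Let $(a,b)$ be the difference of two solutions of (1) with the same noise, and put $c=a+2b/\nu$. For an averaged Hessian $H$ of $U$,

$$\frac12\frac d{dt}\big(|a|^2+|c|^2\big)=-\frac\nu2\big(|a|^2+|c|^2\big)+\Big\langle c,\Big(\nu-\frac2\nu H\Big)a\Big\rangle .$$

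The norm of $\nu-2H/\nu$ is bounded by a constant smaller than $\nu$. So $\Phi_j$ contracts a fixed norm by a factor $e^{-c'h}$, with $c'>0$. By (16), the bound on $\|\Delta_j\|_{L^2}$ now holds for all $j$. Summing a geometric series gives $\sup_j\|\widehat X_j-X_{jh}\|_{L^2}\lesssim h^k$. Finally, draw the common initial value from $\pi_h$ and let $j\to\infty$. $\square$

The argument also covers the overdamped equation $dQ_t=-\nabla U(Q_t)\,dt+\sigma\,dW_t$.

**Theorem 9 (The overdamped diffusion).** *For each $k\ge1$, there is a method*

$$Y_i=q+h\sum_{j<i}a_{ij}f(Y_j)+\sigma\sqrt h\sum_{l=1}^k\gamma_{il}\xi_l,\qquad \widehat Q=q+h\sum_ib_if(Y_i)+\sigma\sqrt h\,\xi_1,$$

*with coefficients depending only on $k$, for which the conclusions of parts 1 and 2 of Theorem 1 hold for the overdamped equation. Here $d$ is arbitrary, and $U$ satisfies all the assumptions of part 2.*

**Proof.** Use $z_t=(Q_{ht}-q)/(\sigma\varepsilon)$ and $F(z)=\frac\varepsilon\sigma f(q+\sigma\varepsilon z)$. Then $z_t=B_t+\int_0^tF(z_u)\,du$. Take $Z=z_1$, $G=B_1$ and $\Psi(Z)=q+\sigma\varepsilon Z$.

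There are now no $v$-leaves and only one $\theta$ label, and $F^{(j)}$ carries $\varepsilon^{j+1}$. The weight of a diagram is the sum of its degrees, which is at least $2\ell+1$. So weights up to $2k$ require $\xi_1$ and at most $k-1$ further vectors.

In Theorem 5, the arguments are $O(1)$ and the Taylor remainder is $O(\varepsilon^{M+2})$. In Theorem 7, take $y=\varepsilon z$, so that the $G$-derivatives of $Z-G$ are $\lesssim\varepsilon^2$. The remaining steps are unchanged. $\square$

## 5. Order barriers

We first prove part 1 of Theorem 2. Without a potential, the order conditions force a finite set of matrices to satisfy identities of the Volterra operator, and these identities have no finite-dimensional solution.

**Proof of Theorem 2, part 1.** Suppose that a method has weak order 28 for all the stated forces. We will test it on triangular polynomial forces and polynomial test functions. This is allowed: all moments are bounded, so cutting off away from the initial point changes expectations by $O(h^j)$ for every $j$.

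*Step 1: observables.* In this proof, $I_t=\int_0^tB_u\,du$, and superscripts denote coordinates. For integers $a,b\ge0$, consider the linear observables

$$B_1^i,\qquad I_1^i,\qquad \int_0^1t^aI_t^i\,dt,$$

to which we assign the orders $\frac12$, $\frac32$ and $a+\frac52$. For $i\ne j$, consider also the bilinear observables

$$\int_0^1t^aI_t^iI_t^j\,dt,\qquad \int_0^1\!\!\int_0^tt^a(t-u)u^b\,I_t^iI_u^j\,du\,dt,$$

of orders $a+4$ and $a+b+6$.

To realize these, take force-free coordinates $Q^i$ and a force-free clock coordinate $Q^0$. Give the clock initial velocity $\omega$, and set all other initial data to zero. Add coordinates $y$ with force $\omega(Q^0)^bQ^j$, and output coordinates with forces

$$\omega(Q^0)^aQ^i,\qquad \omega(Q^0)^aQ^iQ^j,\qquad \omega(Q^0)^aQ^iy .$$

After one step, the output velocities are polynomials in $\omega$ of degrees at most $a+1$, $a+1$ and $a+b+2$. Take the coefficients of these powers, divide by $h^{\text{order}}$ and the appropriate power of $\sigma$, and let $h\to0$. For the diffusion, the limits are the integrals listed above. The first two observables come from $P^i$ and $Q^i$.

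For the method, the same limits have the forms $\langle\hat u,\xi^i\rangle$ and $\langle\xi^i,\widehat A\xi^j\rangle$. Here $\xi^i=(\xi_1^i,\dots,\xi_n^i)$, and the vector $\hat u$ or matrix $\widehat A$ is determined by the tableau at $\nu h=0$. It does not depend on $i$ or $j$.

The weak error for a product of outputs is a polynomial in $\omega$ of bounded degree, and it is $O(h^{29})$ for each $\omega$. By interpolation, so is each of its coefficients. Hence every product of observables of total order at most 28 has the same expectation as its numerical counterpart.

*Step 2: transfer of identities.* The linear observables are Wiener integrals of functions $u\in L^2[0,1]$. The bilinear ones correspond to Hilbert–Schmidt operators $A$, and exchanging $i,j$ gives the adjoint. Arranging distinct coordinate indices in a chain or a cycle shows that

$$\langle u,A_1\cdots A_ru'\rangle\quad(r\ge0),\qquad \operatorname{tr}(A_1\cdots A_r)\quad(r\ge2) \tag{18}$$

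equal their numerical counterparts whenever the total order is at most 28.

Form operator expressions from the $A$'s and the rank one operators $u\otimes u'$, using products, adjoints and linear combinations. Orders add in products, and a sum has the largest order of its terms. If an expression has order at most 14, its squared Hilbert–Schmidt norm is a polynomial in quantities (18) of order at most 28. So if such an expression vanishes, its numerical counterpart vanishes too.

*Step 3: the Volterra identities.* Let $Ju(t)=\int_0^tu$, let $\mathsf t$ be multiplication by $t$, and let $e$ be the constant function $1$. The linear observables correspond to one polynomial of each degree $j\ge0$, with order $j+\frac12$. The bilinear observables correspond to

$$J^{*2}\mathsf t^aJ^2,\qquad J^{*2}\mathsf t^aJ^2\mathsf t^bJ^2 .$$

The operator $J^{*2}-J^2$ has kernel $(t,u)\mapsto u-t$. Replacing the initial $J^{*2}$ by $J^2$ therefore changes these two operators by polynomial kernels of total degrees at most $a+3$ and $a+b+5$. This replacement does not raise their orders.

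We have $\mathsf tJ^m-J^m\mathsf t=mJ^{m+1}$. Consequently

$$J^4,\qquad Y=J^2\mathsf tJ^2,\qquad J^6,\qquad J^7=\tfrac12\big(J^2\mathsf tJ^4-J^4\mathsf tJ^2\big)$$

are expressions of orders at most $4,5,6,7$. Denote their numerical counterparts by $\hat J_4,\hat Y,\hat J_6,\hat J_7$.

Using also $J+J^*=e\otimes e$, Step 2 shows that $\hat J_4,\hat J_6,\hat J_7$ commute and satisfy

$$\hat J_6^2=\hat J_4^3,\qquad \hat J_7^2=\hat J_4^2\hat J_6,\qquad \hat Y\hat J_7-\hat J_7\hat Y=7\hat J_4^3, \tag{19}$$

$$\hat J_6^{\mathsf T}\hat J_7+\hat J_7^{\mathsf T}\hat J_6=(\hat J_6^{\mathsf T}\hat e)(\hat J_6^{\mathsf T}\hat e)^{\mathsf T}. \tag{20}$$

Each of these identities has order at most 14.

*Step 4: the contradiction.* Multiply the last identity in (19) by powers of $\hat J_4$ and take traces. This gives $\operatorname{tr}\hat J_4^r=0$ for all $r\ge3$, so $\hat J_4$ is nilpotent.

The first two identities reduce any monomial in $\hat J_4,\hat J_6,\hat J_7$ to the form $\hat J_4^a\hat J_6^b\hat J_7^c$ with $b,c\in\{0,1\}$. They preserve $m=4a+6b+7c$, and $m$ determines this reduced form. We may thus call the monomial $\hat J_m$. Every integer $m\ge10$ occurs.

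Suppose that $\hat J_7^2w=0$. Evaluating the quadratic form of (20) at $\hat J_7w$ shows that $\hat J_7w$ is orthogonal to $\hat J_6^{\mathsf T}\hat e$. Applying (20) to $\hat J_7w$ then gives $\hat J_7^{\mathsf T}\hat J_7\hat J_6w=0$, and so $\hat J_7\hat J_6w=0$.

For $m\ge24$, we have $\hat J_m=\hat J_7^2\hat J_{m-14}$. Hence $\hat J_m=0$ implies $\hat J_{m-1}=0$. Since $\hat J_4$ is nilpotent, we descend to $\hat J_{24}=\hat J_4^6=0$. However, the equalities (18), at order 25, give

$$\langle\hat e,\hat J_4^6\hat e\rangle=\langle e,J^{24}e\rangle=\frac1{25!}\ne0.\qquad\square$$

**Proof of Theorem 2, part 2.** Let $\hat c(t)=\operatorname{Var}\int_0^t\widehat W_u\,du$, and let $c(t)=t^3/3$ be its Brownian value. For both the ODE and the diffusion,

$$\mathbb EP_h=e^{-\lambda}p+h\int_0^1e^{-\lambda(1-t)}\,\mathbb Ef(Q_{ht})\,dt .$$

As before, the test function $P$ may be cut off away from the initial point.

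First take $f(q)=q^4$ near zero and start from $(0,0)$. The two means differ by

$$3\sigma^4h^7\int_0^1(\hat c^2-c^2)\,dt+o(h^7).$$

Next take $f(q)=q^5$ near zero and start from $(0,1)$. The force now changes the position by only $O(h^7)$, and the two means differ by

$$10\sigma^2h^7\int_0^1t^3(\hat c-c)\,dt+o(h^7).$$

Weak order 7 would force both integrals to vanish. Then $\int_0^1(\hat c-c)^2dt=0$, so $\hat c(t)=t^3/3$. But between two knots, $\hat c$ is a sum of squares of real polynomials, and it cannot have degree three. $\square$

## 6. Example: the double-well potential

The experiment in [1] takes $U(q)=(q^2-1)^2$, with $\nu=1$, $\beta=3$ and $T=10$. Part 1 of Theorem 1 applies to this potential as it stands.

With $k=6$, the method draws three Gaussian variables per step, as the method in [1] does. Every event determined by the grid values has its probability reproduced to within $O(h^6)$, uniformly over events. This includes the law of the number of times the sampled position changes sign.

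The force is not globally Lipschitz. Parts 2 and 3 apply once $U$ is smoothly modified to be a positive quadratic far from the origin, and the two wells can be kept.

## 7. Future work

- Our construction uses many stages, and we have not tested it numerically. How few are needed for orders four to six?
- Can methods of every order also be conformally symplectic?
- What is the best dependence of the error constants on the dimension?
- Can the couplings between two step sizes be sampled efficiently, as multilevel Monte Carlo would require?

## References

[1] J. Foster, *High order numerical simulation of the underdamped Langevin diffusion*, presentation, University of Oxford, 2019.

[2] J. Foster, T. Lyons and H. Oberhauser, *The shifted ODE method for underdamped Langevin MCMC*, arXiv:2101.03446, 2021.

[3] M. Scott, D. O'Kane, A. Jelinčič and J. Foster, *Underdamped Langevin MCMC with third order convergence*, arXiv:2508.16485, 2025.

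[4] H. S. Greenside and E. Helfand, *Numerical integration of stochastic differential equations II*, Bell System Technical Journal, Volume 60, 1981.

[5] K. Debrabant, *Runge–Kutta methods for third order weak approximation of SDEs with multidimensional additive noise*, BIT Numerical Mathematics, Volume 50, 2010.

[6] E. Hershkovitz, *A fourth-order numerical integrator for stochastic Langevin equations*, Journal of Chemical Physics, Volume 108, 1998.

[7] P. E. Kloeden and E. Platen, *Numerical Solution of Stochastic Differential Equations*, Springer, 1992.

[8] T. Lyons and N. Victoir, *Cubature on Wiener space*, Proceedings of the Royal Society A, Volume 460, 2004.

[9] D. Talay and L. Tubaro, *Expansion of the global error for numerical schemes solving stochastic differential equations*, Stochastic Analysis and Applications, Volume 8, 1990.

[10] A. Beskos and G. O. Roberts, *Exact simulation of diffusions*, Annals of Applied Probability, Volume 15, 2005.

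[11] N. Bou-Rabee and H. Owhadi, *Long-run accuracy of variational integrators in the stochastic context*, SIAM Journal on Numerical Analysis, Volume 48, 2010.

[12] A. M. Davie, *Pathwise approximation of stochastic differential equations using coupling*, preprint, University of Edinburgh.

[13] A. Laurent and G. Vilmart, *Exotic aromatic B-series for the study of long time integrators for a class of ergodic SDEs*, Mathematics of Computation, Volume 89, 2020.

[14] V. Bally and L. Caramellino, *Convergence and regularity of probability laws by using an interpolation method*, Annals of Probability, Volume 45, 2017.

[15] G. Peccati and M. S. Taqqu, *Wiener Chaos: Moments, Cumulants and Diagrams*, Springer, 2011.

[16] J. C. Butcher, *Numerical Methods for Ordinary Differential Equations*, third edition, Wiley, 2016.

[17] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geometric and Functional Analysis, Volume 6, 1996.

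[18] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[19] J. C. Mattingly, A. M. Stuart and D. J. Higham, *Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise*, Stochastic Processes and their Applications, Volume 101, 2002.
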